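# The Cost of Hierarchical Visual Search under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A target is hidden uniformly in one of $N$ segments of an image. A player pays one unit for each noisy inspection and a penalty $L$ for a wrong answer. Suppose that the allowable regions form a hierarchy: they include the single segments, and any two are nested or disjoint.**

**This paper determines, up to constants, how much such a constraint adds to the optimal cost. The noise is symmetric and independent of the region, and its log-likelihood ratio has a finite second moment. The penalty is at least a constant times a width parameter smaller than $N$. Unless the noise is *resonant*, the added cost is $\Theta(\lambda)\pm O(1)$, where $\lambda$ sums, over pairs of sibling regions, the area fraction of the smaller one. The resonant noises are the binary symmetric channels, possibly with erasures, whose crossover probability $p<1/2$ satisfies $2p(2-2p)^k=1$ for an integer $k\ge2$. For each of them the formula fails. Dyadic trees and quadtrees fall strictly short of capacity in both cases. The lower bounds extend to noise that degrades with the size of the region.**

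## I. Introduction

This paper studies which restrictions on the inspection regions slow down a noisy search. Naghshvar and Javidi [1] raised this question for a target in an $M\times M$ image. They bounded the cost of inspecting single segments, and showed that adding threshold regions makes the search asymptotically optimal when the noise does not depend on the region. For size-dependent noise, the optimal rate and reliability were later attained with unrestricted regions [2] and with intervals [3].

In practice the regions are often the nodes of a tree, as with quadtrees, beamforming codebooks [4], and aggregated network traffic [5]. Random-walk policies on such trees are order optimal [5]. For the dyadic tree, Chiu and Javidi [3] achieved the mutual information of a Bernoulli$(1/3)$ input, and attributed the remaining gap to capacity to their analysis [3, Remark 6].

Tree search has also been studied in computer science. Without noise, minimizing its expected cost for a general prior is NP-hard [6]. With noise, the Shannon rate is attainable if each answer points toward the target [7]. For yes/no answers, logarithmic bounds with a degree-dependent factor are known [8].

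We treat all hierarchies at once, under symmetric noise with a second-moment condition. One explicit index governs the excess over the unconstrained cost, from above and from below. The lower bound has exceptions, which we identify completely. They occur at the crossover probabilities where the feedback codes of Berlekamp [9] and Schalkwijk [10] meet capacity, and our construction there is a tree version of Schalkwijk's regular pattern of medians. The main step of the paper is the converse: under any other noise in our class, every policy loses time where the tree branches. We also show that no policy on the dyadic tree or the quadtree attains capacity, so part of the gap in [3] is unavoidable.

Section II sets up the problem, and Section III defines the policy and the index. Section IV states the results, Section V works through an example, and Section VI lists open questions. The proofs are in the Appendix.

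*Notation:* Logarithms are natural, and $\ln^+=\max\{\ln,0\}$. Entropy, Kullback–Leibler divergence, and total variation distance are written $H$, $D(\cdot\|\cdot)$, and $\mathrm{TV}$. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the noise.

## II. Problem Formulation

Let $\Omega$ be a set of $N\ge2$ segments; for an image, $N=M^2$. The target location $\theta$ is uniform on $\Omega$. Inspecting a region $a\subseteq\Omega$ returns an outcome with known density $f$ if $\theta\in a$, and $\bar f$ otherwise. Outcomes are conditionally independent.

A policy selects regions from a collection $\mathcal A$ adaptively, possibly at random. It stops at a time $\tau$ and declares a location, which is wrong with probability $\mathrm{Pe}$. As in [1], its cost is
$$\mathbb E[\tau]+L\,\mathrm{Pe},$$
where we take $L\ge2$. Let $V^*(\mathcal A)$ be the infimum of this cost over policies.

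A *hierarchy* is a collection of nonempty regions that contains $\Omega$ and all single segments, and in which any two regions are nested or disjoint. Its regions form a tree with root $\Omega$. Every region other than a single segment is partitioned by its two or more *children*. Children of the same region are *siblings*.

**Remark 1.** Noise that does not depend on the region corresponds to [1, Example 1]. Size-dependent noise is treated in Corollary 3.

## III. A Heuristic and an Index

Let $\rho(t)$ be the posterior distribution of $\theta$ after $t$ inspections. For a belief $\rho$, the *mass* of a set $a$ is $\rho(a)=\sum_{i\in a}\rho_i$.

### A. Bisection

The *branches* of a region $v$ with $|v|\ge2$ are its children together with $\Omega\setminus v$, if that set is nonempty. They partition $\Omega$.

**Definition 1.** Policy $\pi_B$ stops and declares $i$ as soon as $\rho_i\ge1-L^{-1}$. Otherwise, let $v$ be the smallest region of mass greater than $1/2$.

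- If $v$ is a single segment, the policy inspects it.
- If not, the policy inspects a heaviest branch of $v$. When that branch is $\Omega\setminus v$, it inspects $v$ instead.

Thus $\pi_B$ inspects a region whose mass is closest to $1/2$, following Horstein [11]. On single segments it is the maximum likelihood policy of [1], and on the dyadic tree it is the *hiePM* policy of [3].

### B. Branching Index

**Definition 2.** The *branching index* of a hierarchy is
$$\lambda:=\frac1N\sum_{\{a,a'\}\text{ siblings}}\min\{|a|,|a'|\}.$$
Its *width* $\Delta$ is the maximum, over segments, of the total number of siblings of the regions containing that segment.

Equivalently, walk from the root to the target, and pay $i-1$ on entering an $i$th largest child. Then $\lambda$ is the expected payment. For a binary tree it is the mean number of light edges on the path, in the sense of [12]. Every hierarchy has $\lambda\le\Delta$ and $\log_2N\le\Delta\le N-1$.

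## IV. Main Results

Let $\xi:=\ln(f/\bar f)$. The following assumptions are in force throughout.

**Assumption 1.** *There is $z_0\in\mathbb R$ with $f(z)=\bar f(z_0-z)$ for all $z$.*

**Assumption 2.** *$0<\int f\xi^2<\infty$.*

These are the symmetry and moment assumptions of [1], the latter with exponent two. They hold for Gaussian noise and for Bernoulli noise with crossover probability in $(0,1/2)$. Put
$$C:=D\big(f\,\|\,\tfrac12f+\tfrac12\bar f\big),\qquad D:=D(f\|\bar f),\qquad V_0:=\frac{\ln N}{C}+\frac{\ln L}{D}.$$

For $k\ge2$, let $x_k\in(1,2)$ solve $x^{-1}+\dots+x^{-k}=1$, or equivalently $2-x=x^{-k}$.

**Definition 3.** The noise is *resonant* if, for some $k\ge2$, the ratio $2f/(f+\bar f)$ lies in $\{x_k,\,1,\,2-x_k\}$ almost surely.

Resonant noise is therefore equivalent to a binary symmetric channel, possibly with erasures, whose crossover probability is one of
$$1-x_k/2\approx0.1910,\ 0.0804,\ 0.0362,\ \dots$$
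Gaussian noise is never resonant.

### A. Lower and Upper Bounds

**Theorem 1 (Lower Bound).** *If the noise is not resonant, then every policy on every hierarchy satisfies*
$$\mathbb E[\tau]\ge\frac{\ln N}{C}+\frac{\ln(1/\mathrm{Pe})}{D}+c\lambda-K(1+\Delta\,\mathrm{Pe}).\tag{1}$$
*On complete $b$-ary trees, (1) also holds for resonant noise, with constants that may depend on $b$.*

**Theorem 2 (Upper Bound).** *On every hierarchy, the cost of $\pi_B$ is at most $V_0+K(\lambda+1)$.*

**Theorem 3 (Resonance).** *If the noise is resonant, then for every $N$ there is a hierarchy with*
$$c\ln N\le\lambda\le\Delta\le K\ln N\qquad\text{and}\qquad V^*(\mathcal A)\le V_0+K.$$

Hence (1) holds for all hierarchies if and only if the noise is not resonant.

**Corollary 1.** *Suppose that the noise is not resonant. There is a constant $K_*$ such that, for every hierarchy and every $L\ge K_*\Delta$,*
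$$c\lambda-K\le V^*(\mathcal A)-V^*(2^\Omega)\le K\lambda+K,\qquad |V^*(2^\Omega)-V_0|\le K.$$
*Along any sequence of such problems with $N\to\infty$, the ratio $V^*(\mathcal A)/V_0$ tends to one if and only if $\lambda=o(\ln(NL))$.*

A rate $R$ is *achievable* on a sequence of hierarchies with $N\to\infty$ if there are policies with $\mathrm{Pe}\to0$ and $\liminf(\ln N)/\mathbb E[\tau]\ge R$.

**Corollary 2.** *For each $b\ge2$, the supremum of the rates achievable on complete $b$-ary trees is strictly less than $C$, whether or not the noise is resonant.*

Now let a region of area fraction $r$ have densities $(h_r,\bar h_r)$, as in [1, Remark 1]. Assume that each pair satisfies Assumptions 1 and 2, and that the noise at $r'$ is a degraded version of the noise at $r$ whenever $r'\ge r\ge0$. Assume also that the associated constants $C_r$ and $D_r$ are continuous at $r=0$. This covers [1, Examples 2 and 3] when their noise parameter is continuous at zero.

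**Corollary 3.** *In this model, Theorem 1 and Corollary 2 hold with $(f,\bar f)=(h_0,\bar h_0)$. Under the hypotheses of Corollary 1, its final equivalence also holds, provided that the largest region other than $\Omega$ has size $o(N)$.*

In particular, no policy on the dyadic tree attains capacity in the model of [3] when the limiting crossover probability is positive.

### B. Inspection Constraints and Complexity

Table I evaluates the index for several hierarchies, each understood to include $\Omega$ and the single segments. The fifth entry consists of the unions of the first $i$ rows and the initial portions of each row. All of its regions are rectangles.

**TABLE I. Branching index on an $M\times M$ image**

| Hierarchy | $\lambda$ |
|---|---|
| single segments | $(M^2-1)/2$ |
| single rows | $M-1$ |
| quadtree | $\frac32\log_2M$ |
| dyadic tree | $\log_2M$ |
| row thresholds, then thresholds within rows | $2-2/M$ |
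| thresholds in raster order | $1-1/M^2$ |

A natural measure of the complexity of a hierarchy is its *mean depth*, the average number of regions other than $\Omega$ that contain a segment.

**Corollary 4.** *Suppose that the noise is not resonant, $Q\ge3$, $N$ is sufficiently large in terms of $Q$ and the noise, and $L\ge K_*N$. Over hierarchies of mean depth at most $Q\ln N$,*
$$c\,\frac{\ln N}{\ln Q}\le\min_{\mathcal A}V^*(\mathcal A)-V_0\le K\,\frac{\ln N}{\ln Q}.$$

For small $\gamma$, reducing the excess cost to $\gamma\ln N$ thus takes mean depth $e^{\Theta(1/\gamma)}\ln N$.

## V. An Example

Take Bernoulli noise with crossover probability $(3-\sqrt5)/4\approx0.191$. Divide the image in half, and then divide each region in the golden ratio, ignoring rounding.

Inspect one half. Its children have masses $0.309$ and $0.191$, and its complement has mass $0.5$. A positive outcome changes these masses to $0.5$, $0.309$, and $0.191$. They are the same three numbers in a different order, so an exact bisection is again available. This repeats, and each such inspection delivers the full capacity.

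Under non-resonant noise, the three masses can instead all fall below $1/2$, and then no allowable region bisects the belief. Lemma 3 shows that no policy can avoid the resulting loss.

## VI. Discussion and Future Work

For non-resonant symmetric noise, the branching index determines the cost of a hierarchical constraint, and bisection is optimal up to constants in that cost. The constants in Theorems 1 and 2 do not match, and the one in Theorem 1 comes from a compactness argument. In particular, the exact rate of the dyadic tree remains unknown. Asymmetric noise and families of overlapping regions are also left open.

## Appendix

### A. Preliminaries

*One inspection.* Put $m:=(f+\bar f)/2$, $U:=(f-\bar f)/(f+\bar f)$, and $u:=\mathbb E_m|U|=\mathrm{TV}(f,\bar f)$. By Assumption 1, $U$ is symmetric under $m$ and $D(\bar f\|f)=D$. By Assumption 2, $|U|<1$ almost surely, so all beliefs stay positive.

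An inspection of $a$ has two *sides*, $a$ and $\Omega\setminus a$. Reflecting the outcome exchanges their roles, so we may regard either side as the one that produces $f$. If that side has mass $(1+d)/2$, the outcome has density $(1+dU)m$. The beliefs on that side and on the other are multiplied, respectively, by
$$\frac{1+U}{1+dU}\qquad\text{and}\qquad\frac{1-U}{1+dU}.\tag{2}$$

Call $\delta:=|d|$ the *imbalance*. Let $\eta:=(1-\delta)/2$ be the mass of the lighter side, and let $\varepsilon:=1-\max_i\rho_i$. A prime denotes the value after the inspection. For a function $G$ of the belief, write
$$\nabla G:=G(\rho)-\mathbb E\,G(\rho').$$
Beliefs form a martingale, so $\nabla G\ge0$ when $G$ is concave.

The mutual information of an inspection is $\nabla H=C-D((1+dU)m\|m)$. The $\chi^2$ bound, Pinsker's inequality, and comparison with the density of the heavier side give
$$C-\delta^2\le\nabla H\le\min\{C-u^2\delta^2/2,\ D\eta\}.\tag{3}$$

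Let segment $1$ be most likely, let its side produce $f$, and let the other side have mass $s\varepsilon$, where $s\in[0,1]$. Given $\theta\ne1$, the outcome has density $\phi_-:=(1-s)f+s\bar f$. Unconditionally it has density $\phi:=(1-\varepsilon)f+\varepsilon\phi_-$. Then
$$\varepsilon'\le\tilde\varepsilon:=1-\rho_1'=\varepsilon\phi_-/\phi.$$
Since $\int\sqrt{\phi\phi_-}\le1-\mathrm{TV}(\phi,\phi_-)^2/2$, we obtain
$$\nabla\sqrt\varepsilon\ge\tfrac12u^2(1-\varepsilon)^2s^2\sqrt\varepsilon.\tag{4}$$

*Branches.* Let $b_1\ge b_2\ge\cdots$ be the masses of the branches of $v$, and define
$$r_v:=\sum_{i\ge3}b_i,\qquad\beta_v:=\sum_{i\ge3}(i-2)b_i,\qquad\beta:=\sum_v\beta_v.$$
Both $r_v$ and $\beta_v$ are minima, over orderings of the branches, of linear functions of $\rho$. Hence they are concave. Also $r_v\le\beta_v$.

If one branch has mass $y_0$ and the others have masses $y_1\ge y_2\ge\cdots$, then
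$$\beta_v=\sum_{i\ge2}\big[(i-2)y_i+\min\{y_0,y_i\}\big].\tag{5}$$

Let $\lambda(\rho)$ be the sum of $\min\{\rho(a),\rho(a')\}$ over sibling pairs, so that $\lambda(\rho(0))=\lambda$. We claim that
$$\lambda(\rho)-1\le\beta\le\lambda(\rho)\le\Delta\varepsilon.\tag{6}$$
Apply (5) with $y_0=1-\rho(v)$, which is zero at the root. The contribution of $v$ to $\lambda(\rho)-\beta$ is $\sum_{i\ge2}(y_i-y_0)^+$, which vanishes unless $\rho(v)>1/2$. The regions with $\rho(v)>1/2$ form a chain, and their children other than the heaviest are pairwise disjoint. This proves the first two inequalities.

For the last, charge each sibling pair to a member that does not contain segment $1$. Each other segment is charged at most $\Delta$ times.

Finally, fix an allowable inspection $a\ne\Omega$ and a region $v$ with $|v|\ge2$. The *far side* is $\Omega\setminus a$ if $v\subseteq a$, and $a$ otherwise. It lies within one branch of $v$, which we call *active*. The remaining *passive* branches lie in the other, *near*, side. Their masses are therefore multiplied by a common factor.

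### B. Performance Bounds

For the lower bound we may assume $\mathbb E[\tau]<\infty$. Define
$$W:=\mathbb E\sum_{t<\tau}\varepsilon_t\delta_t^2.$$
Lemma 1 shows that $W$ costs time, and Lemmas 2 and 3 bound $W$ from below. Without the term $cW$, Lemma 1 is a converse of Burnashev's type [13]; see [14] for a recent second-order converse.

**Lemma 1.** *Every policy, with arbitrary inspection regions, satisfies*
$$\mathbb E[\tau]\ge\frac{(1-\mathrm{Pe})\ln N}{C}+\frac{\ln(1/\mathrm{Pe})}{D}+cW-K.$$

*Proof:* Let $J:=\mathbb E\ln(\varepsilon/\varepsilon')$. We first show that
$$J\le sD+(D+2)\varepsilon\quad\text{if }\varepsilon\le\tfrac12,\qquad\qquad J\le2(D+1)\eta/\varepsilon\quad\text{always}.\tag{7}$$
Both parts use the inequality $\int g\ln^+(g/h)\le D(g\|h)+\mathrm{TV}(g,h)$ for densities $g,h$.

For the first part, convexity gives $\mathbb E\ln(\varepsilon/\tilde\varepsilon)=D(\phi\|\phi_-)\le sD$. Since $\varepsilon'\ge\min\{\tilde\varepsilon,1-\tilde\varepsilon\}$,
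$$\ln\frac{\tilde\varepsilon}{\varepsilon'}\le\ln^+\frac{\varepsilon\phi_-}{(1-\varepsilon)f}.$$
The integral of the right side against $(1-\varepsilon)f$ is at most $\varepsilon$, because $\ln^+x\le x$. Its integral against $\varepsilon\phi_-$ is at most $\varepsilon\int\phi_-\ln^+(\phi_-/f)\le\varepsilon(D+1)$.

For the second part, let the heavier side produce $f$. Before normalization, the update multiplies the weights on the lighter side by $R:=\bar f/f$, giving total weight $T:=1-\eta+\eta R$.

Let $e(R)$ be the sum of all weights but the largest. It is concave and nondecreasing, with $e(1)=\varepsilon$ and $e(0)\ge(\varepsilon-\eta)^+$. Put $\sigma:=\min\{1,\eta/\varepsilon\}$. For $R<1$ we get $e(R)\ge\varepsilon(1-\sigma+\sigma R)\ge\varepsilon R^\sigma$. As $\varepsilon'=e(R)/T$,
$$\ln(\varepsilon/\varepsilon')\le\ln^+T+\sigma\xi^+.$$
Under the outcome density $Tf$, these terms have means at most $\eta(D+1)$ and $\sigma(D+1)$. This proves (7).

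Now take $c:=\min\{1/2,\,u^2/(2C)\}$. We claim that, for a large constant $K_0$,
$$X:=\frac{\nabla H}{C}+\frac JD+c\,\varepsilon\delta^2\le1+K_0\nabla\sqrt\varepsilon.\tag{8}$$
By (3) and (7), there is $K_1\ge1$ such that $X\le s+K_1\varepsilon$ whenever $\varepsilon\le1/2$. Put $\varepsilon_*:=1/(2K_1)$. Likewise, there is $K_2\ge1$ such that $X\le K_2\eta+1/2$ whenever $\varepsilon>\varepsilon_*$. Put $\eta_*:=1/(2K_2)$. There are four cases.

1. Suppose $\varepsilon\le\varepsilon_*$. If $s\le1/2$, then $X\le1$. Otherwise (4) gives $\nabla\sqrt\varepsilon\ge u^2\varepsilon/32$, which suffices.
2. Suppose $\varepsilon>\varepsilon_*$ and $\eta\le\eta_*$. Then $X\le1$.
3. Suppose $\varepsilon>\varepsilon_*$, $\eta>\eta_*$, and $1-\varepsilon>\eta_*/2$. Then $s\ge\eta_*$, so (4) bounds $\nabla\sqrt\varepsilon$ away from zero, while $X$ is bounded.
4. Suppose $\eta>\eta_*$ and $1-\varepsilon\le\eta_*/2$. Then $\rho_i'\le\rho_i/\eta\le1/2$ for all $i$, so $\varepsilon,\varepsilon'\in[1/2,1]$. On this interval $D^{-1}\ln(1/x)+K_0\sqrt x$ is concave and increasing for large $K_0$. As $\mathbb E\varepsilon'\le\varepsilon$, Jensen's inequality gives $J/D\le K_0\nabla\sqrt\varepsilon$. The other two terms of $X$ sum to at most one by (3).

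Sum (8) over $t<\min\{\tau,n\}$, take expectations, and let $n\to\infty$ using Fatou's lemma. The lemma follows from $\varepsilon_0\ge1/2$, Fano's inequality $\mathbb EH(\rho(\tau))\le\ln2+\mathrm{Pe}\ln N$, and Jensen's inequality $\mathbb E\ln(1/\varepsilon_\tau)\ge\ln(1/\mathrm{Pe})$. ∎

**Lemma 2.** *There is $\alpha\in(0,1)$, depending only on the noise, with the following property. Every hierarchy admits a concave function $\Gamma$ with $0\le\Gamma\le\beta/2$ such that every allowable inspection satisfies*
$$\nabla\beta\le\nabla\Gamma+K\varepsilon\delta^2+2\cdot\mathbf 1\{\max_vr_v>\alpha\}.\tag{9}$$

*Proof:* Inspecting $\Omega$ changes nothing, so consider any other inspection. At each $v$, apply (5) with $y_0$ the mass of the active branch. Write $y_0=e+n$, where $e$ is the mass of the far side. The passive branches keep their order, so
$$\nabla\beta_v=\sum_{i\ge2}\Big[\min\{y_0,y_i\}-\mathbb E_m\min\{e(1-U)+n(1+U),\ y_i(1+U)\}\Big].\tag{10}$$

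*A bound for all inspections.* A term of (10) is at most $y_i$, and it is zero unless $y_i>n$. In that case the passive branches of $v$ carry more than half the mass of the near side.

Re-root the tree at the edge joining the inspected region to its parent. The passive branches of $v$ become the subtrees below $v$. On each side of that edge, the vertices with a nonzero term therefore lie on one path, which always continues into the heaviest passive branch. Hence the branches that contribute nonzero terms are pairwise disjoint.

Each of these branches has mass at most $1/2$, so none contains segment $1$ when $\varepsilon<1/2$. It follows that, for every $\varepsilon$,
$$\nabla\beta\le2\varepsilon.\tag{11}$$

*Nearly balanced inspections.* Choose $w\in(0,1/3)$ with $\nu:=w\,P_m(U\ge3w)>0$, and suppose $\delta\le w/2$. Then $e\ge1/3\ge y_2$, so $r_v=\sum_{i\ge2}y_i$. The $i$th term of (10) is at most $\mathbb E_m[y_i(1+U)-(1-U)/3]^+$. Since $(1+U)m=f$, when $r_v>0$ we get
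$$\nabla\beta_v\le r_v\,P_f\big(\xi>-\ln(3r_v)\big).\tag{12}$$
Also $r_v'\le r_v(1+U)/(1+dU)$. For any fixed $z\in[r_v,(1+w)r_v]$, this gives
$$\nabla\min\{r_v,z\}\ge\mathbb E_m\big[r_v(1+U)-z(1+dU)\big]^+\ge\nu r_v.\tag{13}$$

For $j\ge0$, let $\alpha_j:=\alpha(1+w)^{-j}$ and $\psi_j:=P_f(\xi>-\ln(3\alpha_j))$. Since $\mathbb E_f\xi^+<\infty$, we can fix $\alpha$ so small that $\sum_j\psi_j\le\nu/2$. Define
$$\Gamma:=\frac1\nu\sum_v\sum_{j\ge0}\psi_j\min\{r_v,\alpha_j\}.$$
This function is concave and lies between $0$ and $\beta/2$.

If $\alpha_{j+1}<r_v\le\alpha_j$, then (12) and (13) give $\nabla\beta_v\le\nu^{-1}\psi_j\nabla\min\{r_v,\alpha_j\}$. Thus $\nabla\beta\le\nabla\Gamma$ when $\delta\le w/2$ and all $r_v\le\alpha$. In the remaining cases, (9) follows from (11). ∎

**Lemma 3.** *If the noise is not resonant, then for the constant $\alpha$ of Lemma 2, every policy on every hierarchy satisfies*
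$$\mathbb E\,\big|\{t<\tau:\max_vr_v(t)>\alpha\}\big|\le K(W+1).$$

*Proof:* We exhibit a bounded sequence of outcomes along which the policy cannot keep its inspections nearly balanced.

*Step 1: Available multipliers.* Let $S$ be the part in $(0,2)$ of the support of $1+U$ under $m$. It is symmetric about $1$ and has points on both sides of $1$.

The closure in $(0,\infty)$ of the finite products of elements of $S$ is a group. Indeed, if two logarithms have opposite signs, the negative of each is a limit of their nonnegative integer combinations. This group is either $(0,\infty)$ or $\{x^j:j\in\mathbb Z\}$ for some $x>1$.

In the second case, suppose $x\ge3/2$. Then $x^2>2$, so $S\cap(1,2)=\{x\}$. By symmetry $S\subseteq\{x,1,2-x\}$, and $2-x=x^{-k}$ for some $k\ge1$. Since $k=1$ would force $x=1$, the noise would be resonant. Hence the group always contains some $x\in(1,3/2)$.

*Step 2: Prescribed outcomes.* Fix $\gamma\in(0,\alpha/20]$ with $x(\frac12+2\gamma)<\frac34-2\gamma$, and let
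$$I:=\big[\min\{\alpha,\tfrac14\},\ \tfrac12+2\gamma\big].$$
For each $\mu\in I$, some power of $x$ multiplies $\mu$ into the open interval $(\frac12+2\gamma,\frac34-2\gamma)$. So does some finite product from $S$. By compactness, finitely many products suffice for all $\mu\in I$.

Arrange the factors of such a product in increasing order, and truncate when the running value first exceeds $\frac12+2\gamma$. We call the result the *word* for $\mu$. Its intermediate values are at most $\frac12+2\gamma$, and its final value still lies in the open interval above. The words have bounded length, and all their running values are bounded away from zero.

Choose $\delta_*\in(0,\gamma]$ small enough for the following to hold. Suppose that every inspection has $\delta\le\delta_*$, and every value of $1+U$ is within $\delta_*$ of the prescribed factor. Then the running values produced by the first multiplier in (2) are within a factor $1\pm\gamma$ of those of the word. In each such step, the prescribed event has conditional probability bounded away from zero.

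*Step 3: Rounds.* Suppose $r_v>\alpha$ at time $t$. Call an inspection *balanced* if $\delta\le\delta_*$. Its active branch must then have mass at least $(1-\delta_*)/2$. Assume that the policy keeps making balanced inspections. We prescribe outcomes in rounds and derive a contradiction.

At the start of a round, let $B$ be the heaviest branch of $v$, and put $\mu:=1-b_1$ and $\kappa:=r_v/b_2$. In the first round $\kappa\ge\alpha$. Also $\mu\in I$, because a balanced inspection exists. Prescribe the word for $\mu$, with the near side producing $f$.

While $B$ is active, the other branches keep their proportions. Before the word ends, the heaviest of them has mass at most
$$\frac{1/2+3\gamma}{1+\kappa}<\frac{1-\delta_*}{2}.$$
By induction, $B$ is active throughout the round.

At the end of the round, $B$ has mass in $(\frac14+\gamma,\frac12-\gamma)$. The next inspection can be balanced only if the former second branch has mass $y\ge(1-\delta_*)/2$. The branches other than these two then have total mass $\kappa y<1/4$. So $B$ is now second, the new value $1-y$ of $\mu$ lies in $I$, and
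$$\frac1{\kappa_{\rm new}}=\frac{1-y-\kappa y}{\kappa y}\le\frac{1+\delta_*}{1-\delta_*}\cdot\frac1\kappa-1\le\frac1\kappa-\frac12.$$
In particular $\kappa_{\rm new}\ge\alpha$, and another round can begin. But $1/\kappa$ is positive and starts at most $1/\alpha$, so this cannot continue for $\lceil2/\alpha\rceil$ rounds.

*Step 4: Counting.* At time $t$ we have $\varepsilon\ge r_v>\alpha$. During the rounds, both $B$ and its complement have mass bounded away from zero, and hence so does $\varepsilon$.

We conclude that there are constants $T$ and $c$ with the following property. Given any history with $t<\tau$ and $\max_vr_v(t)>\alpha$, with probability at least $c$ either $\tau\le t+T$, or $\varepsilon_{t'}\delta_{t'}^2\ge c$ for some $t'\in[t,t+T]$ with $t'<\tau$. Sum over $t$. Each $t'$, and $\tau$ itself, is counted at most $T+1$ times, which proves the lemma. ∎

*Proof of Theorem 1:* Suppose the noise is not resonant. Sum (9) over $t<\tau$, and use $0\le\Gamma\le\beta/2$ and Lemma 3 to obtain
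$$\tfrac12\beta(\rho(0))-\mathbb E\beta(\rho(\tau))\le K(W+1).$$
By (6) and $\mathbb E\varepsilon_\tau\le\mathrm{Pe}$,
$$W\ge c\lambda-K(1+\Delta\,\mathrm{Pe}).\tag{14}$$
Lemma 1 and $\ln N\le\Delta$ now give (1).

It remains to prove (14) for resonant noise on a complete $b$-ary tree of height $n$. Here $\Delta=2\lambda=(b-1)n$, and $|U|\le u_0$ for some $u_0<1$.

Call a region with at least two segments *fresh* if none of its proper subsets has been inspected. The belief is uniform within a fresh region, so no segment carries more than half of its mass. Let $\Phi$ be the sum of the masses of the fresh regions. Initially $\Phi=n$, and always $\Phi\le2n\varepsilon$.

Inspecting $a$ at time $t$ lowers $\Phi$ in expectation by the total mass of the fresh proper ancestors of $a$. These masses form a geometric progression, so the drop is at most $4\varepsilon_t$. If $\delta_t>(1-u_0)/8$, the drop is therefore at most $K\varepsilon_t\delta_t^2$.

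Suppose instead that $\delta_t\le(1-u_0)/8$, that $t\ge1$, and that the drop is positive. The parent $v$ of $a$ is then fresh and has mass $b\rho(a)\ge1-\delta_t$. It lay within one side of the previous inspection. By (2), the other side of that inspection now has mass at least $(1-\delta_{t-1})(1-u_0)/4$. That mass is at most $\delta_t$, so $\delta_{t-1}\ge1/2$.

Again by (2), the mass of $v$ at time $t-1$ was bounded away from zero, and hence so was $\varepsilon_{t-1}$. Thus the drop is at most $K\varepsilon_{t-1}\delta_{t-1}^2$. Summing over time gives $n-2n\,\mathrm{Pe}\le KW+4$, which implies (14). ∎

*Proof of Theorem 2:* Call a step of $\pi_B$ *confirming* if some segment has mass greater than $1/2$.

*A potential for the other steps.* Define
$$g(x,y):=\min\{x,y\}\big(2+|\ln(x/y)|\big),$$
extended by zero on the axes. It is homogeneous of degree one, nondecreasing in each argument, and concave in $x$. It is therefore jointly concave.

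At each $v$, call all branches *minor* except the two that are heaviest at time zero. Let $\sigma_v$ be the current total mass of the minor branches, and put $z_B:=\min\{\rho(B),\sigma_v\}$ for each branch $B$. Set
$$G_v:=\sum_{\{B,B'\}}g(z_B,z_{B'})+\sigma_v(1-\sigma_v)+\sum_{B\text{ minor}}\rho(B)(1-\rho(B)),$$
where the first sum runs over pairs of distinct branches. Every summand is nonnegative and concave in $\rho$. Let $G:=\sum_vG_v$.

At time zero, sort the numbers $z_B$ as $z_1\ge z_2\ge\cdots$. Then $\sum_jjz_j\le6\beta_v$. We have
$$\ln\frac{z_i}{z_j}\le3\ln\frac ji+\frac{i^3z_i}{j^3z_j},\qquad\sum_{i<j}\ln\frac ji\le j,\qquad\sum_{j>i}\frac1{j^3}\le\frac1{2i^2}.$$
These give $\sum_{i<j}g(z_i,z_j)\le\frac{11}2\sum_jjz_j$. With (6), it follows that $G(\rho(0))\le35\lambda$.

Consider a non-confirming step, with $v$ as in Definition 1. The inspection separates a heaviest branch $B$ from the rest, so $\delta=1-2b_1$. We claim that $\nabla G\ge c\delta^2$.

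Suppose first that $b_1\le1/4$. Then $\sigma_v\ge1/2$, so $z_{B'}=\rho(B')$ for every branch $B'$. Truncation at $\sigma_v$ after the step can only lower $g$. Put $R:=f/\bar f$, which has mean one under $\bar f$. A branch $B'\ne B$ of mass $y\le b_1$ contributes to $\nabla G$ at least
$$g(b_1,y)-\mathbb E_{\bar f}\,g(b_1R,y)\ge y\,\mathbb E_{\bar f}\big[(R-1-\ln R)\mathbf 1\{R>1\}\big].$$
Here we compared $g(\cdot,y)$ with its tangent at $b_1$. The masses $y$ sum to at least $3/4$, so $\nabla G\ge c$.

Suppose next that $b_1>1/4$, so that $\delta<1/2$. For any set $E$ within one side, (2) gives
$$\nabla\big[\rho(E)(1-\rho(E))\big]=\operatorname{Var}\rho'(E)\ge u^2\rho(E)^2/8.$$
If $B$ is minor, take $E=B$, whose mass exceeds $1/4$. Otherwise take the union of the minor branches, whose mass is at least $1-2b_1=\delta$. This proves the claim.

By (3), every non-confirming step satisfies $C\le\nabla H+K\nabla G$. Both drops are nonnegative in confirming steps. Hence the expected number of non-confirming steps is at most $(\ln N)/C+K\lambda$.

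*Confirming steps.* Such a step has $s=1$ and inspects a wrong segment with conditional probability $\varepsilon<1/2$. By (4), $\varepsilon\le K\nabla\sqrt\varepsilon$. The expected number of confirming steps on wrong segments is therefore at most $K$.

Given $\theta$, the log-likelihood ratios in confirming steps on $\theta$ are independent copies of $\xi$ under $f$. Each run of these steps begins with positive posterior log-odds for $\theta$. Unless the search stops, it ends with nonpositive log-odds. So after each such step, the log-odds are at least the sum of all these ratios so far. The search has therefore stopped once that sum exceeds $\ln L$.

By Lorden's inequality [15], a random walk with increments $\xi$ of mean $D>0$ exceeds a level $y\ge0$ in expected time at most $y/D+\mathbb E_f\xi^2/D^2$. For each $\theta$, these steps thus number at most $(\ln L)/D+K$ in expectation. Finally, $L\,\mathrm{Pe}\le1$. ∎

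### C. Resonant Hierarchies and Corollaries

We first relate $\lambda$ to the mean depth $\bar d$. Fix $q\in(0,1)$, give the root weight one, and give the $i$th largest child of each region a fraction $(1-q)q^{i-1}$ of its parent's weight. The leaf weights sum to at most one, so Jensen's inequality gives
$$\ln N\le\bar d\,\ln\frac1{1-q}+\lambda\ln\frac1q.$$
If $\bar d\le Q\ln N$ with $Q\ge1$, the choice $q=1/(4Q)$ yields
$$\lambda\ge\frac{\ln N}{2\ln(4Q)}.\tag{15}$$

*Proof of Theorem 3:* Let $x=x_k$. We use Tunstall's construction [16]. Begin with a root and two leaves of weight $1/2$. Repeatedly split a heaviest leaf into $k$ children in the proportions $x^{-1},\dots,x^{-k}$, until there are at least $N$ leaves.

There are then at most $N+k-2$ leaves, with weights within a factor $x^k$ of each other. So each has weight at least $1/(KN)$, and the depth is at most $K\ln N$. Assign the segments to leaves, leaving unused at most $k-2$ children of the last vertex split. The resulting hierarchy has $\Delta\le K\ln N$, and (15) gives $\lambda\ge c\ln N$.

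Run $\pi_B$ on the full tree, computing beliefs with the leaf weights as the prior. An inspection of an unused leaf is simulated by a draw from $\bar f$. Merge the two edges at the root, so that every internal vertex has $k+1$ branches. Call a belief *regular* if both of the following hold:

- Some edge has mass $1/2$ on each side.
- At each internal vertex, the $k$ branches leading away from that edge have masses proportional to $x^{-1},\dots,x^{-k}$.

The initial belief is regular. At a regular belief, $\pi_B$ inspects across the bisecting edge. An erasure changes nothing. Any other outcome multiplies one side by $x$ and the other by $2-x=x^{-k}$.

If the endpoint on the favored side is internal, its branches now have masses $\frac12,\frac12x^{-1},\dots,\frac12x^{-k}$. The belief is then regular with respect to the edge leading to the first of these branches.

If that endpoint is a leaf, confirming steps follow. The log-odds of the leaf move in steps of $0$ or $\pm(k+1)\ln x$. Either the search stops, or the log-odds return exactly to zero, which restores the previous regular belief. Hence every non-confirming step has $\delta=0$.

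Fix the target $\theta$. The conditional drift of $\ln\rho_\theta$ is a divergence, so it is always nonnegative, and it equals $C$ when $\delta=0$. This process starts at or above $-\ln(KN)$ and never exceeds zero. The expected number of non-confirming steps is thus at most $\ln(KN)/C$. As in Theorem 2, confirming steps on $\theta$ number at most $(\ln L)/D+K$ in expectation.

If $\theta$ were drawn from the leaf weights, the proof of Theorem 2 would bound the expected number of wrong confirming steps by $K$, and the error probability by $1/L$. The uniform prior is at most $K$ times these weights, so both bounds persist up to a constant factor. ∎

*Proof of Corollaries 1 and 2:* For a suitable $K_*$ and $L\ge K_*\Delta$, the term $K\Delta\,\mathrm{Pe}$ in (1) is at most $L\,\mathrm{Pe}/2$. For every $P>0$,
$$\frac{\ln(1/P)}D+\frac{LP}2\ge\frac{\ln L}{D}-K.$$
Hence $V^*(\mathcal A)\ge V_0+c\lambda-K$. The same argument with Lemma 1 gives $V^*(2^\Omega)\ge V_0-K$. Theorem 2 supplies both upper bounds, since the threshold hierarchy has $\lambda<1$. This proves Corollary 1.

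On complete $b$-ary trees, $\Delta=2\lambda=(b-1)\log_bN$. When $\mathrm{Pe}\to0$, (1) gives $\mathbb E[\tau]\ge(1/C+c-o(1))\ln N$, with $c$ depending also on $b$. This proves Corollary 2. ∎

*Proof of Corollary 3:* A player with noise $(h_0,\bar h_0)$ can simulate any policy for the size-dependent model by degrading the outcomes. So the lower bounds carry over.

Conversely, fix $r>0$. For large $N$, every region other than $\Omega$ has size at most $rN$, and the player can simulate the noise $(h_r,\bar h_r)$. Theorem 2 bounds the cost by
$$\frac{\ln N}{C_r}+\frac{\ln L}{D_r}+K_r(\lambda+1).$$
Divide by $V_0$, let $N\to\infty$, and then let $r\to0$. ∎

*Proof of Corollary 4:* The lower bound follows from Corollary 1 and (15).

For the upper bound, let $b=\lfloor Q\rfloor$. Split $\Omega$ into $b$ nearly equal blocks, or into single segments if it has fewer than $b$. Allow each block and each union of the first $j$ blocks, and recurse within the blocks. There are at most $\lceil\log_bN\rceil$ stages. Each adds at most $b-1$ to the depth and at most $1$ to $\lambda$. For large $N$ the depth is at most $Q\ln N$, and Theorem 2 completes the proof. ∎
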